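# Collider Bias as Evidence of Causal Effects When Every Genetic Instrument May Be Confounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust methods for Mendelian randomization usually require some instruments to be unconfounded, yet population structure can confound all of them. We show that collider bias gives evidence of a causal effect even then. We assume that all but $s$ of the $L$ instruments have no direct effect on the outcome and are in Hardy–Weinberg and linkage equilibrium given an unmeasured variable, which is otherwise unrestricted. We construct tests with finite-sample level, and the null of no effect can be tested from the genotypes of cases alone. We then determine the best possible power when the population is in fact unstratified. For a log-concave risk function of a score with many small effects, confounding can explain asymptotically none of the collider bias. In a liability model with small, comparable effects of a common sign and $L\log^2 n\le n$, an effect explaining a fraction of order $b^2$ of the liability variance is detectable from $n$ cases if and only if, up to constants,
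$$nb^4\gtrsim 1+\frac{s}{L-s}\sqrt L+\frac{s^2}{(L-s)^2}\log\binom Ls .$$
A random sample of size $n$ with exposures and liabilities recorded does not improve this rate.

Keywords: Case-only design; Collider bias; Invalid instrument; Mendelian randomization; Minimax testing; Population stratification.

## 1 Introduction

An instrumental variable analysis uses variables that (A1) are associated with the exposure, (A2) have no direct effect on the outcome, and (A3) are unconfounded. In Mendelian randomization, pleiotropy threatens (A2) one variant at a time, so it is natural to bound the number of offending variants. Population structure threatens (A3) for all variants at once. Any ancestry gradient related to the outcome can leave the investigator with no valid instrument.

Kang et al. (2024) review inference with invalid instruments. The uniformly valid intervals of Kang et al. (2020), Guo (2023) and Mei et al. (2026) need some instruments to satisfy both (A2) and (A3). Tchetgen Tchetgen et al. (2021) avoid this by using heteroskedasticity and restricting interactions. Adjustment for estimated ancestry (Price et al., 2006; Song et al., 2015) needs the confounder to be estimable. Exact tests based on meiosis need relatives (Bates et al., 2020).

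Our starting point is an observation of Kang et al. (2020): a causal effect makes the outcome a collider between independent instruments. Their statistic tests whether some instrument is uncorrelated with the outcome and with the other instruments, so it still requires (A3). This leaves open whether collider bias can show anything that marginal association cannot.

We show that it can, and we determine how much. First, we give a test and a confidence set that are valid in finite samples when every instrument is confounded, provided that at least one instrument satisfies (A2) and is in equilibrium given the confounder (Theorem 3.1). In a linear model, the set shrinks to the true effect under a generalized majority rule (Theorem 3.2). Second, for an unstratified population and a log-concave polygenic risk, we compute exactly the limiting evidence per case that no confounder can explain (Theorem 4.1). Third, in an unstratified liability model with comparable effects, we find the detection boundary, up to constants, for every bound on the number of instruments violating (A2) (Theorem 4.3).

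Several ingredients are known. Subdivision reduces heterozygosity (Wahlund, 1928), while selection on a trait makes its alleles negatively correlated (Bulmer, 1971). Case-only data have been used to study interaction (Piegorsch et al., 1994). They have also been used to test single loci through Hardy–Weinberg disequilibrium (Nielsen et al., 1998; Lee, 2003), which is the one-locus form of our idea. Correlations among unlinked variants have been used to detect assortative mating (Yengo et al., 2018), heterogeneity among cases (Yuan et al., 2020) and selection (Shapland et al., 2025). Our variance inequality resembles the spin-squeezing criterion of Sørensen et al. (2001). The three terms of our boundary parallel the total degree, degree variance and scan statistics of Arias-Castro and Verzelen (2014), and one of our lower bounds adapts the argument for sparse principal components (Berthet and Rigollet, 2013). To our knowledge, the validity guarantee under unrestricted confounding and the optimality theory are new.

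## 2 Setup

### 2.1 Notation

Let $Z\in\{0,1,2\}^L$ be the genotypes, $D$ the exposure, $Y$ the outcome and $Y^{(d,z)}$ the potential outcomes. We observe $n$ independent and identically distributed subjects. The investigator chooses $s\in\{0,\dots,L-1\}$, which is $\bar s-1$ in Kang et al. (2020). Put
$$v=L-s,\qquad k=\log\binom Ls .$$
We write $Z_V$ for the coordinates in a set $V$, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{KL}$ for Kullback–Leibler divergence.

### 2.2 Model and Definition of Conditionally Valid Instruments

**Definition 2.1.** A set $V$ of instruments is *conditionally valid* if there is a random element $U$ such that

1. $Y^{(d,z)}$ does not depend on $z_V$, and the potential outcomes and $Z_{V^c}$ are functions of $U$;
2. given $U$, the $Z_j$, $j\in V$, are independent and $\mathrm{Binomial}(2,p_j(U))$.

The variable $U$ may contain ancestry, environment and all outcome noise. Its dimension and the functions $p_j$ are unrestricted, so every instrument may violate (A3). Nothing is assumed about the exposure or about instruments outside $V$. Condition 2 is the individual-specific allele frequency model used by Song et al. (2015), without low-rank structure. Conditional independence alone would be no restriction, since $U$ could contain $Z$. The binomial form rules this out.

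We assume that some unknown set of size $v$ is conditionally valid, and test
$$H_0:\quad Y^{(d,z)}-Y^{(0,z)}=\beta_0d\quad\text{for all }d,z. \tag{1}$$
For $\beta_0=0$ this is the hypothesis of no effect, for any type of outcome.

Under (1), $R=Y-\beta_0D$ is a function of $U$. Let $\mathcal N_V$ be the set of observed-data laws admitting a $U$ that determines $(R,Z_{V^c})$ and satisfies condition 2. Every such law is compatible with (1), as one sees by setting $Y^{(d,z)}=R+\beta_0d$. The null model is therefore $\mathcal N=\bigcup_{|V|=v}\mathcal N_V$, and *level* always refers to $\mathcal N$.

Sampling with probabilities that depend on $U$ preserves $\mathcal N_V$. When $\beta_0=0$, this includes sampling only subjects with $Y=1$.

## 3 A Collider Bias Test With Confounded Instruments

### 3.1 Motivation With Two Instruments

Differences in allele frequency between outcome groups cannot refute (1). Any function $E(Z\mid R)$ is reproduced by the null law with $U=R$ and $p_j(U)=E(Z_j\mid R)/2$.

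Variances are different. A $\mathrm{Binomial}(2,p)$ variable has variance $2p(1-p)$, which is also the probability that it equals 1. Heterozygotes therefore reveal the average variance within strata that we cannot see. If $\{1,2\}$ is conditionally valid and there is no effect, the law of total variance gives
$$\mathrm{var}(Z_1+Z_2\mid Y=1)\ \ge\ \mathrm{pr}(Z_1=1\mid Y=1)+\mathrm{pr}(Z_2=1\mid Y=1).$$
A causal effect can reverse this inequality, because conditioning on the collider $Y$ can make the four alleles negatively correlated.

### 3.2 Procedure

For a set $V$, choose a unit vector $a$ supported on $V$, either in advance or from independent data. Define
$$T_i=\sum_ja_jZ_{ij},\qquad H_i=\sum_ja_j^2\,1\{Z_{ij}=1\}.$$
Regress $T_i$ by least squares on $d\ge0$ functions of $(R_i,Z_{i,V^c})$, and let RSS be the residual sum of squares. Put
$$\Lambda(V)=\sum_{i=1}^nH_i-\mathrm{RSS},\qquad q(n,d,\alpha)=\sqrt{2n\log(2/\alpha)}+2\log(2/\alpha)+d+1 .$$
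Following the union method of Kang et al. (2020), reject (1) if $\Lambda(V)>q(n,d,\alpha)$ for every $V$ of size $v$. Let $C_{1-\alpha}$ be the set of $\beta_0$ that are not rejected.

**Theorem 3.1.** *For all $n$ and $L$ and every law in $\mathcal N_V$,*
$$\mathrm{pr}\{\Lambda(V)>q(n,d,\alpha)\}\le\alpha .$$
*Hence the test has level $\alpha$. If the effect is a constant $\beta$, some set of size $v$ is conditionally valid, and sampling depends only on $U$, then $C_{1-\alpha}$ covers $\beta$ with probability at least $1-\alpha$.*

All proofs are in the Appendix.

### 3.3 Confidence Sets When Confounding Is Present

Suppose we sample at random from a fixed population in which all $L$ instruments satisfy condition 2 and
$$D=\gamma^TZ+\xi(U),\qquad Y=\beta D+\phi^TZ+\epsilon(U). \tag{2}$$
Assume that $\phi$ has at most $s$ nonzero entries, and that $(D,Y)$ has finite fourth moments and a nonsingular covariance matrix. Let $\mathbf H=\mathrm{diag}\{\mathrm{pr}(Z_j=1)\}$. Let $\mathcal S$ be the column space of $\mathrm{cov}\{p(U)\}$, and $\mathcal S_J$ its projection on the coordinates in $J$.

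Use the regressors $(1,R)$. For each $V$ and $\beta_0$, choose $a$ to maximize $\Lambda(V)$ on one half of the sample, which is an eigenvector problem. Carry out the test on the other half.

**Theorem 3.2.** *In this setting, suppose $2s<L$ and $(\mathbf H\gamma)_J\notin\mathcal S_J$ for every $J$ of size $L-2s$ with $\phi_J=0$. Then $\beta$ is the only value of $\beta_0$ for which the observed law is in $\mathcal N$, and*
$$\sup\{|\beta_0-\beta|:\beta_0\in C_{1-\alpha}\}=O_p(n^{-1/4}).$$
*If $\mathbf H$ is nonsingular and $2s+\dim\mathcal S<L$, the condition holds for almost every $\gamma$.*

When $\mathcal S=\{0\}$, the last inequality is the majority rule. The procedure does not use $\dim\mathcal S$, and its coverage does not depend on this dimension being small.

## 4 Optimal Inference From Cases Alone

We now test $\beta_0=0$ using only the genotypes of cases. As is usual in sensitivity analysis, we require validity over all of $\mathcal N$ and evaluate power when there is an effect and no stratification.

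### 4.1 How Much Collider Bias Can Confounding Explain?

Fix $c_0\in(0,1/2]$. Consider populations with $L\to\infty$ and independent $Z_j\sim\mathrm{Binomial}(2,p_j)$, where $c_0\le p_j\le1-c_0$. Let $T=\sum_ja_j(Z_j-2p_j)$ have variance 1, with $\max_j|a_j|\to0$. Suppose $\mathrm{pr}(Y=1\mid Z)=G(T)$ for a fixed, continuous, nonconstant $G:\mathbb R\to[0,1]$. Let $P_L$ be the law of $Z$ among cases.

Take any sets $V=V_L$ and split $T=T_V+T_B$ over $V$ and $B=V^c$. Suppose the population variance of $T_V$ tends to $h\in(0,1]$. Define
$$I_L=\inf_{Q\in\mathcal N_V}\mathrm{KL}(P_L\,\|\,Q).$$
Let $J_L\ge I_L$ be the same infimum restricted to $U=Z_B$. Then $J_L$ measures all the collider bias in $V$: it is the total correlation of its alleles among cases, given $Z_B$. The quantity $I_L$ is the part that no confounder can explain.

For fixed $L$, Stein's lemma and the method of types (Hoeffding, 1965) give $I_L$ an operational meaning. Tests of $\mathcal N_V$ at level $e^{-nx}$ can have power tending to one if $x<I_L$, and cannot if $x>I_L$.

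Let $(S_V,S_B)$ have density proportional to $G(t+y)$ relative to $N(0,h)\otimes N(0,1-h)$. Let $f_y$ and $m(y)$ be the density and mean of $S_V$ given $S_B=y$.

**Theorem 4.1.** *Under these conditions:*

*(a) $\liminf I_L>0$.*

*(b) If $G$ is log-concave, then*
$$\lim I_L=\lim J_L=E\,\mathrm{KL}\big[f_{S_B}\,\big\|\,N\{m(S_B),h\}\big].$$

Part (b) covers probit and logistic risks. When $s=0$, it says that a case-only analysis can allow for arbitrary confounding with no asymptotic loss in the error exponent.

### 4.2 A More Powerful Test With Pretesting

With many candidate sets $V$, noise lets some of them escape rejection. We remove such sets with a pretest.

Code the alleles so that each raises the exposure. For $n\ge4$, form $N=\lfloor n/2\rfloor$ pairs of cases. Let $W_i=(Z_{2i-1}-Z_{2i})/\sqrt2$, and let $\mathbf H_i$ be the diagonal matrix whose $j$th entry is the fraction of pair $i$ that is heterozygous at $j$. Put
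$$\hat M=\frac1N\sum_{i=1}^N(\mathbf H_i-W_iW_i^T),\qquad e=\frac{\mathbf 1}{\sqrt L},\qquad a_V=\frac{\mathbf 1_V}{\sqrt v}=\sqrt{\frac vL}\,e+\sqrt{\frac sL}\,x_V .$$
The last equation defines a unit vector $x_V\perp e$. We set $x_V=0$ if $s=0$.

Let $g_i=(\mathbf H_i-W_iW_i^T)e$ and $K=3\sqrt{L\log n}$. Using a U-statistic as in Chen and Qin (2010), define
$$\hat\theta=\frac{\sum_{i\ne i'}g_i^Tg_{i'}}{N(N-1)},\qquad \hat\tau=\Big\|\frac1N\sum_ig_ig_i^T\Big\|_F+\frac{K^2}{\sqrt N},$$
$$\Delta=\sqrt{\max(\hat\theta,0)}+4(6/\alpha)^{3/4}\sqrt{\hat\tau/N}.$$
If some $\|g_i\|>K$, set $\Delta=\infty$ instead. With $q_N=q(N,0,\alpha/2)/N$, reject if
$$a_V^T\hat Ma_V>q_N\quad\text{for every $V$ of size $v$ with }|x_V^T\hat Me|\le\Delta. \tag{3}$$

Test (3) enumerates subsets. An alternative, which needs only one semidefinite program, rejects if
$$\min\{\mathrm{tr}(\hat MA):A\succeq0,\ A_{jj'}\ge0,\ \mathrm{tr}A=1,\ \mathbf 1^TA\mathbf 1=v\}>q_N. \tag{4}$$

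**Theorem 4.2.** *Tests (3) and (4) have level $\alpha$ for all $n\ge4$, $L$ and $s$.*

### 4.3 The Detection Boundary

Let $\mathcal A(b)$ be the class of populations with independent $Z_j\sim\mathrm{Binomial}(2,p_j)$, $c_0\le p_j\le1-c_0$, and
$$Y^*=\sum_j\Gamma_j(Z_j-2p_j)+\varepsilon,\qquad Y=1\{Y^*>t_0\}.$$
Here $\varepsilon\sim N(0,1)$ is independent of $Z$, the $\Gamma_j$ share a sign, and $c_0\le\sqrt L|\Gamma_j|/b\le1/c_0$. With $\Gamma=\beta\gamma$, this is the reduced form of a linear instrumental variable model for the liability $Y^*$. The exposure may be confounded with the liability. Define
$$\psi=1+\frac sv\sqrt L+\frac{s^2}{v^2}\,k .$$

**Theorem 4.3.** *Fix $\alpha\in(0,1/3)$, $c_0$ and $t_0$. There are positive $b_0,c_1,C_1$, depending only on these, such that the following hold whenever $n\ge4$, $L\log^2n\le n$, $0\le s<L$ and $0<b\le b_0$.*

*(a) If $nb^4\ge C_1\psi$, test (3) applied to $n$ cases has power at least $1-\alpha$ throughout $\mathcal A(b)$.*

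*(b) If $nb^4\le c_1\psi$, every level-$\alpha$ test has power at most $2\alpha$ at the member of $\mathcal A(b)$ with $p_j=1/2$ and $\Gamma_j=b\sqrt{2/L}$. This holds for $n$ cases, and also for $n$ randomly sampled subjects with $(Z,D,Y^*)$ observed.*

*(c) If $nb^4\ge C_1L^3/v^2$, test (4) has power at least $1-\alpha$ throughout $\mathcal A(b)$. This rate is optimal when $s/L$ is bounded away from 0 and 1.*

The boundary has the following regimes.

| Bound $s$ | Order of $nb^4$ required |
|---|---|
| $s\lesssim\sqrt L$ | $1$ |
| $\sqrt L\lesssim s\lesssim L^{3/4}/\sqrt{\log L}$ | $s/\sqrt L$ |
| $L^{3/4}/\sqrt{\log L}\lesssim s\le L/2$ | $s^3\log(eL/s)/L^2$ |
| $L/2\le s<L$ | $L^2\log(eL/v)/v$ |

Thus about $\sqrt L$ arbitrary instruments can be allowed at no cost in rate. The majority rule costs a factor $L$ in sample size. Trusting only one unspecified instrument costs a factor $L^2\log L$.

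Part (b) also shows that the rate in Theorem 3.2 cannot be improved in general. Take (2) with $p_j=1/2$, equal $\gamma_j$, $\phi=0$ and normal errors. The standardized $R$ then has the form of $Y^*$, with $b\asymp|\beta_0-\beta|$ for $\beta_0$ near $\beta$.

## 5 Discussion

Confounding of the instruments can reproduce any difference in allele frequencies between outcome groups. Under Definition 2.1, it cannot make an allele score vary less than its heterozygosity implies. Collider bias is therefore a separate source of evidence, and its price is a fourth-root rate.

There are three limitations. First, condition 2 is a substantive assumption. It can fail with linkage disequilibrium, genotyping error, parents from different subpopulations, or effects of parental genotypes on the outcome. Second, the power results of Section 4 concern unstratified populations, and actual stratification can mask collider bias. Theorem 3.2 covers stratified populations only for fixed $L$. Third, our constants are conservative, and we have not studied the procedures numerically. It remains open whether the boundary can be attained in polynomial time for every $s$.

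## Appendix

### Proof of Theorem 3.1

Condition on $U_1,\dots,U_n$, which fixes the regressors. Write $T=(T_i)$ and $\eta=T-ET$. Let $\Pi$ be the projection on the span of the regressors and the vector $ET$. Its rank is $d'\le d+1$. Adding a regressor cannot increase RSS, so $\mathrm{RSS}\ge\|\eta\|^2-\|\Pi\eta\|^2$. Hence
$$\Lambda(V)\le\sum_i(H_i-\eta_i^2)+\|\Pi\eta\|^2 .$$

For one subject, write $Z_j=A_j+A_j'$ with independent Bernoulli alleles, and use tildes for centering. Since $1\{Z_j=1\}=(\tilde A_j-\tilde A_j')^2$,
$$H_i-\eta_i^2=-\sum_{j\ne j'}a_ja_{j'}\tilde Z_j\tilde Z_{j'}-4\sum_ja_j^2\tilde A_j\tilde A_j' .$$
This variable has mean zero and is at most $H_i\le1$. Its variance is at most $\frac12\sum_{j\ne j'}a_j^2a_{j'}^2+\sum_ja_j^4\le1$.

For $t>0$, the function $e^{ty}$ lies on $(-\infty,1]$ below the convex quadratic that is tangent to it at $-1$ and equal to it at $1$. Thus $Ee^{t(H_i-\eta_i^2)}\le\cosh t\le e^{t^2/2}$. The sum therefore exceeds $\sqrt{2nx}$ with probability at most $e^{-x}$.

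Hoeffding's lemma gives $Ee^{t\eta_i}\le e^{t^2/4}$. With $\omega\sim N(0,I_n)$ independent of $\eta$,
$$Ee^{\|\Pi\eta\|^2/2}=Ee^{\omega^T\Pi\eta}\le Ee^{\|\Pi\omega\|^2/4}=2^{d'/2}.$$
So $\|\Pi\eta\|^2>d'+2x$ with probability at most $e^{-x}$. Take $x=\log(2/\alpha)$.

The remaining claims follow because rejecting (1) requires rejecting the conditionally valid set. ∎

### Proof of Theorem 3.2

At $\beta_0=\beta$, the law is in $\mathcal N_V$ for any $V$ with $\phi_V=0$, after adjoining $Z_{V^c}$ to $U$. For general $V$ and $\beta_0$, define
$$M_V(\beta_0)=\mathbf H_{VV}-\mathrm{cov}(Z_V)+\frac{\mathrm{cov}(Z_V,R)\,\mathrm{cov}(Z_V,R)^T}{\mathrm{var}(R)} .$$
Under any law in $\mathcal N_V$, the residual variance of $a^TZ_V$ on $(1,R)$ is at least $E\,\mathrm{var}(a^TZ_V\mid U)=a^T\mathbf H_{VV}a$. Hence $M_V(\beta_0)\preceq0$ under that null.

Every $V$ of size $v$ contains a set $J$ of size $L-2s$ with $\phi_J=0$. Choose a unit vector $a$ supported on $J$ with $a\perp\mathcal S$ and $a^T\mathbf H\gamma\ne0$. Under (2), $E(a^TZ\mid U)$ is constant. Therefore $\mathrm{var}(a^TZ)=a^T\mathbf Ha$ and $\mathrm{cov}(a^TZ,R)=(\beta-\beta_0)a^T\mathbf H\gamma$. It follows that
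$$\lambda_{\max}\{M_V(\beta_0)\}\ge\frac{(\beta-\beta_0)^2(a^T\mathbf H\gamma)^2}{\mathrm{var}(R)}\ge c\min\{(\beta_0-\beta)^2,1\},$$
where $c>0$ does not depend on $V$ or $\beta_0$. This proves identification.

The matrix $M_V$ is a smooth function of $\mathbf H$, $\mathrm{cov}(Z,D,Y)$ and the direction of $(1,-\beta_0)$ on the unit circle. Its sample version on either half therefore has error $O_p(n^{-1/2})$, uniformly in $V$ and $\beta_0$. The statistic $\Lambda(V)$, divided by the size of the half, is the quadratic form of that sample version. At the chosen $a$, it is at least $\lambda_{\max}\{M_V(\beta_0)\}-O_p(n^{-1/2})$. On this scale the critical value is $O(n^{-1/2})$, which gives the rate.

Finally, if $L-2s>\dim\mathcal S$, each $\mathcal S_J$ is a proper subspace. This gives the last claim. ∎

### Proof of Theorem 4.1

Let $\varphi_h$ be the $N(0,h)$ density and $\bar G=G*\varphi_h$. Then $f_y(t)=G(t+y)\varphi_h(t)/\bar G(y)$ and $m(y)=h(\log\bar G)'(y)$.

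*Lower bound.* The variable $H=\sum_{j\in V}a_j^21\{Z_j=1\}$ lies in a fixed interval $[0,C]$. By the central limit theorem and the boundedness of $G$, the triple $(T_V,H,T_B)$ converges in law under $P_L$ to $(S_V,h,S_B)$.

Take $Q_L\in\mathcal N_V$ attaining $I_L$ within $o(1)$, along a subsequence attaining $\liminf I_L$. Under $Q_L$, put $\mu=E(T_V\mid U)$ and $h'=E(H\mid U)=\mathrm{var}(T_V\mid U)$. Pass to a further subsequence on which $(\mu,h',T_B)$ converges in law in the compact space $[-\infty,\infty]\times[0,C]\times[-\infty,\infty]$.

Given $U$, the summands of $T_V$ are independent and uniformly small, and $\mathrm{var}(H\mid U)\le\sum_j a_j^4\to0$. By Lindeberg's theorem, the conditional law of $T_V-\mu$ approaches $N(0,h')$ in bounded Lipschitz distance, uniformly in $U$. So the law of $(T_V,H,T_B)$ under $Q_L$ converges to a mixture of laws $N(\mu,h')\otimes\delta_{h'}\otimes\delta_y$. Infinite $\mu$ gives a point mass.

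Data processing, lower semicontinuity of KL and the chain rule give
$$\liminf I_L\ge E\int f_{S_B}\log\frac{f_{S_B}}{w_{S_B}},\qquad w_y(t)=\int\varphi_h(t-\mu)\,\nu_y(d\mu). \tag{5}$$
Here $\nu_y$ is the part of the conditional mixing law with $h'=h$ and $\mu$ finite. Its mass is at most one.

If the right side of (5) is zero, then $f_y=w_y$ for some $y$. Thus $G(\cdot+y)$ is a positive mixture of exponentials, and so is convex. A bounded convex function on $\mathbb R$ is constant, a contradiction. This proves (a).

If $G$ is log-concave, so is the convolution $\bar G$. With $u=\mu-m(y)$, the tangent bound for $\log\bar G$ gives
$$\int f_y(t)\frac{\varphi_h(t-\mu)}{\varphi_h\{t-m(y)\}}\,dt=\frac{\bar G(y+u)}{\bar G(y)}\,e^{-um(y)/h}\le1 .$$
Integrating over $\nu_y$ and applying Jensen's inequality yields
$$\int f_y\log(f_y/w_y)\ge\mathrm{KL}[f_y\,\|\,N\{m(y),h\}].$$
Hence $\liminf I_L\ge I$, where $I$ is the limit claimed in (b).

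*Upper bound.* Fix a bounded continuous function $\vartheta$. Give $Z_B$ its law among cases. Given $Z_B$, tilt the population law of $Z_V$ by $\exp\{\vartheta(T_B)T_V\}$, which yields independent binomials. Let $G_L(y)=EG(T_V+y)$ and $\kappa_L(t)=\log Ee^{tT_V}$, both computed in the population. Then
$$J_L\le E_{P_L}\big[\log G(T)-\log G_L(T_B)-\vartheta(T_B)T_V+\kappa_L\{\vartheta(T_B)\}\big].$$
The first two terms are population expectations of the bounded functions $G\log G$ and $G_L\log G_L$, divided by the prevalence. The variables $T_V$ are uniformly sub-Gaussian. Also $G_L\to\bar G$ and $\kappa_L(t)\to ht^2/2$ locally uniformly. The bound therefore converges to
$$I+E\{m(S_B)-h\vartheta(S_B)\}^2/(2h).$$
Letting $h\vartheta$ run through truncations of $m$ gives $\limsup J_L\le I$. ∎

### Proof of Theorem 4.2

Let the law be in $\mathcal N_V$. A pair of subjects can be viewed as one subject with $2v$ conditionally valid instruments. Apply Theorem 3.1 with weights $(a_V,-a_V)/\sqrt2$ and $d=0$. This gives $\mathrm{pr}(a_V^T\hat Ma_V>q_N)\le\alpha/2$. Since $a_Va_V^T$ is feasible in (4), that test has level $\alpha$.

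For (3), it remains to show that $\mathrm{pr}(|x_V^T\bar g|>\Delta)\le\alpha/2$, where $\bar g=\hat Me$. Replace each $g_i$ by $g_i1\{\|g_i\|\le K\}$, which changes nothing when $\Delta<\infty$. Let $\mu=Eg_i$, $S=Eg_ig_i^T$ and $\tau=\|S\|_F$. Then
$$\mathrm{var}(x_V^T\bar g)\le\frac\tau N,\qquad E\Big\|\frac1N\sum_ig_ig_i^T-S\Big\|_F^2\le\frac{E\|g_1\|^4}{N},\qquad \mathrm{var}(\hat\theta)\le\frac{4\|\mu\|^2\tau}{N}+\frac{4\tau^2}{N^2}. \tag{6}$$
The last bound follows from the variance formula for a U-statistic, using $\mu^TS\mu\le\|\mu\|^2\tau$ and $E(g_1^Tg_2)^2=\tau^2$.

Put $z=\sqrt{6/\alpha}$ and $w=\sqrt{\tau/N}$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$|x_V^T\bar g|\le\|\mu\|+zw,\qquad\tau\le z\hat\tau,\qquad\|\mu\|^2\le\hat\theta+2z\|\mu\|w+2zw^2 .$$
The third inequality implies $\|\mu\|\le\sqrt{\max(\hat\theta,0)}+3zw$. Combined with the first two, this gives $|x_V^T\bar g|\le\Delta$. ∎

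### Proof of Theorem 4.3(a) and (c)

The constants $c,C$ depend only on $(\alpha,c_0,t_0)$ and may change from line to line. We take $b_0\le1$.

*Step 1: the signal.* Let $M=E\hat M$. The two alleles at a locus are exchangeable, so
$$M_{jj'}=-4\,\mathrm{cov}(A_j,A'_{j'}\mid Y=1)$$
for all $j,j'$, including $j=j'$. The law of these two alleles among cases is their population law reweighted by $F\{\Gamma_j(A_j-p_j)+\Gamma_{j'}(A'_{j'}-p_{j'})\}$. Here $F(y)=E\Phi(y+\zeta-t_0)$, $\Phi$ is the standard normal distribution function, and $\zeta$ is the contribution of the other alleles.

Since $E\zeta^2\le Cb^2$, for $|y|\le Cb$ we have $(\log F)''(y)=(\log\Phi)''(-t_0)+O(b)$. This lies between two negative constants when $b_0$ is small. The log odds ratio of the two alleles is $\Gamma_j\Gamma_{j'}$ times an average of $(\log F)''$. Their four cell probabilities are bounded below, and their covariance is $P_{11}P_{00}-P_{10}P_{01}$. Thus
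$$cb^2/L\le M_{jj'}\le Cb^2/L. \tag{7}$$
In particular, $\|M\|\le Cb^2$ and $a_V^TMa_V\ge cb^2v/L$.

*Step 2: the noise.* The prevalence is bounded below, so the law of cases has a bounded density relative to the population. Hoeffding's inequality then gives $\mathrm{pr}(|y^TW_i|>t)\le Ce^{-t^2}$ for every unit vector $y$. Hence bilinear forms of $\mathbf H_i-W_iW_i^T$ in unit vectors are uniformly subexponential.

Put $\Xi=\hat M-M$, and note that $k\le L\le n$. By Bernstein's inequality, a union bound and a net of the sphere, with probability at least $1-\alpha/2$,
$$|e^T\Xi e|\le\frac C{\sqrt n},\qquad\max_V\big(|x_V^T\Xi e|+|x_V^T\Xi x_V|\big)\le C\sqrt{\frac kn},\qquad\|\Xi\|\le C\sqrt{\frac Ln}. \tag{8}$$

*Step 3: the pretest.* We have $\|g_i\|\le1+\sqrt{2L}\,|e^TW_i|$. So $\max_i\|g_i\|\le K$ with probability at least $1-C/n$. This failure probability is small, since $n\ge C_1$.

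For the untruncated $g_i$, we have $\|\mu\|\le Cb^2$, $\|S\|\le C$, $\tau\le C\sqrt L$ and $E\|g_i\|^4\le CL^2$. Also $K^2/\sqrt N\le C\sqrt L$, because $L\log^2n\le n$. The bounds (6) hold without truncation. They give, with probability at least $1-\alpha/2$,
$$\Delta\le C\big(b^2+L^{1/4}n^{-1/2}\big). \tag{9}$$

*Step 4: conclusion.* Assume (8) and (9). A set $V$ that passes the pretest satisfies $|x_V^T\Xi e|\le\Delta+\|M\|$. Expanding $a_V$ gives
$$\frac Lv\,a_V^T\hat Ma_V\ge cb^2-C\left[\frac1{\sqrt n}+\sqrt{\frac sv}\,\min\Big\{\sqrt{\frac kn},\ b^2+\frac{L^{1/4}}{\sqrt n}\Big\}+\frac sv\sqrt{\frac kn}\right].$$
If $C\sqrt{s/v}\le c/2$, use the second entry of the minimum. Otherwise $\sqrt{s/v}$ is at most a constant times $s/v$, and we use the first. In both cases the right side is at least $cb^2/2-C'\sqrt{\psi/n}$.

Also $(L/v)q_N\le C'\sqrt{\psi/n}$, because $L/v=1+s/v$ and $k\ge\log2$ for $s\ge1$. For large $C_1$, test (3) therefore rejects. This proves (a).

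For (c), (7) and (8) give $\mathrm{tr}(\hat MA)\ge cb^2v/L-C\sqrt{L/n}$ for every feasible $A$. This exceeds $q_N$ under the stated condition. When $s/L$ is bounded away from 0 and 1, both $\psi$ and $L^3/v^2$ have order $L$, so optimality follows from (b). ∎

### Proof of Theorem 4.3(b)

First consider $n\ge L$ randomly sampled subjects. Under the stated alternative $P$, code the $2L$ alleles as independent uniform signs $\sigma_l$. Extend $e$ and $x_V$ to unit vectors in $\mathbb R^{2L}$ by repeating each entry and dividing by $\sqrt2$. Put $T=e^T\sigma$ and $X=x_V^T\sigma$, so that $Y^*=bT+\varepsilon$.

*Step 1: three null laws.* Define $Q_V$ by the likelihood ratio
$$\ell_V=\frac{dQ_V}{dP}=\frac{e^{\lambda\chi/2}}{Ee^{\lambda\chi/2}},$$
where $(\chi,\lambda)$ depends on which term of $\psi$ is largest.

| Largest term | $\chi$ | $\lambda$ | Consequence of $nb^4\le c_1\psi$ |
|---|---|---|---|
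| first | $T^2$ | $b^2$ | $n\lambda^2\le3c_1$ |
| second | $TX$ | $b^2\sqrt{v/s}$ | $n\lambda^2\le3c_1\sqrt L$ |
| third | $X^2$ | $b^2v/s$ | $n\lambda^2\le3c_1k$ |

In each case $\lambda^2\le3c_1$, so we may assume $\lambda\le1/4$.

Let $T_V$ be the part of $T$ that comes from $V$. The corresponding part of $X$ is $\sqrt{s/v}\,T_V$. The log density of $(\sigma,Y^*)$ under $Q_V$ is $-(y-bT)^2/2+\lambda\chi/2$ plus a constant, and the terms in $T_V^2$ cancel in all three cases. Given $U=(Y^*,Z_{V^c})$, the alleles in $V$ are therefore independent and identically distributed. Thus $Q_V\in\mathcal N_V$, whatever the conditional law of $D$.

Let $V,V'$ be independent uniform sets of size $v$. The chi-squared divergence of the mixture $E_VQ_V^{n}$ from $P^n$ is
$$E_{V,V'}\{E_P(\ell_V\ell_{V'})\}^n-1. \tag{10}$$
We show that (10) tends to zero with $c_1$, uniformly in $(n,L,s)$. In the first case this follows from $E\ell_V^2\le1+C\lambda^2$, which holds because $T$ is sub-Gaussian. In the other cases $s\ge1$.

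*Step 2: the overlap.* Let $u=\min(s,v)$, $\delta=u/L$ and $\rho=x_V^Tx_{V'}$. Then $\rho=(O-u\delta)/\{u(1-\delta)\}$, where $O$ is the overlap of two independent uniform sets of size $u$. By Hoeffding (1963, Theorem 4), the moment generating function of $O$ is at most that of $\mathrm{Binomial}(u,\delta)$.

The log moment generating function of a centered $\mathrm{Bernoulli}(\delta)$ variable is at most $\delta t^2$ for $|t|\le1$. By the Kearns–Saul inequality (see Berend and Kontorovich, 2013), it is also at most $t^2/(4\kappa)$ for all real $t$. Here $\kappa=\log\{(1-\delta)/\delta\}/(1-2\delta)$, read as 2 at $\delta=1/2$. We have $\kappa\ge2$ and $\kappa\ge\log\{1/(2\delta)\}$, so $2u\kappa\ge u\{1+\log(1/\delta)\}\ge k$. Consequently
$$Ee^{t\rho}\le e^{4t^2/L}\quad(|t|\le u/2),\qquad Ee^{t\rho}\le e^{2t^2/k}\quad(t\in\mathbb R). \tag{11}$$

*Step 3: the second case.* Here $(s/v)\sqrt L\ge1$ and $\sqrt L\ge(s/v)\log2$. These imply $u\ge\sqrt L/3$.

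Let $X'=x_{V'}^T\sigma$. Since $E(TX)=0$, the normalizing constants are at least one. Taylor expansion and sub-Gaussianity give
$$\mathrm{cov}(e^{\lambda TX/2},e^{\lambda TX'/2})=\frac{\lambda^2}4E(T^2XX')+\frac{\lambda^3}{16}E\{T^3XX'(X+X')\}+O(\lambda^4).$$
Direct calculation gives $E(T^2XX')=(1-1/L)\rho$.

Expand the second expectation in cumulants. All of them are bounded, and those of odd order vanish. Every partition has a block containing an odd number of copies of $T$. If that block has size two, its cumulant vanishes by orthogonality. If it has size at least four, its cumulant is $O(L^{-1/2})$, because each entry of $e$ equals $(2L)^{-1/2}$. Hence
$$E_P(\ell_V\ell_{V'})\le1+C\big(\lambda^2|\rho|+\lambda^3L^{-1/2}+\lambda^4\big).$$

Now $n\lambda^3L^{-1/2}\le3c_1$ and $n\lambda^4\le9c_1^2L/n\le9c_1^2$. By (11), $Ee^{\sqrt L|\rho|/6}\le3$. Jensen's inequality then gives $Ee^{Cn\lambda^2|\rho|}\le3^{18Cc_1}$ for small $c_1$. So (10) tends to zero with $c_1$.

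*Step 4: the third case.* Writing $e^{\lambda X^2/2}$ as a Gaussian integral gives
$$\ell_V=E_\omega\prod_l(1+\sigma_lt_l),\qquad t_l=\tanh(\sqrt\lambda\,\omega\,x_{V,l}).$$
The variable $\omega$ has a symmetric density proportional to $e^{-\omega^2/2}\prod_l\cosh(\sqrt\lambda\,\omega x_{V,l})$. This density is at most $(2\pi)^{-1/2}e^{-(1-\lambda)\omega^2/2}$. Let $t'$ be formed from $V'$ and an independent copy $\omega'$. Then
$$E_P(\ell_V\ell_{V'})=E\prod_l(1+t_lt_l')\le Ee^{t^Tt'}=E\cosh(t^Tt').$$

The vector $t$ is constant on $V$ and on $V^c$. So $t=r_1e+r_2x_V$, with $r_1^2+r_2^2\le\lambda\omega^2$. Since $|\tanh y-y|\le y^2$ and $x_V\perp e$, we also have $|r_1|\le\lambda\omega^2/\sqrt{2L}$.

Thus $t^Tt'=r_1r_1'+r_2r_2'\rho$ and $|t^Tt'|\le\lambda|\omega\omega'|$. Using $\cosh y\le1+y^2e^{|y|}$ and $\lambda\le1/4$, we obtain
$$E_P(\ell_V\ell_{V'})\le1+C\big(\lambda^2\rho^2+\lambda^4/L^2\big).$$

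Here $n\lambda^4/L^2\le3c_1$. Gaussian integration of the second bound in (11) gives $Ee^{\theta\rho^2}\le(1-8\theta/k)^{-1/2}$ for $0\le\theta<k/8$. Taking $\theta=Cn\lambda^2\le3Cc_1k$ shows that (10) tends to zero with $c_1$.

*Step 5: conclusion.* For small $c_1$, the total variation distance between $P^n$ and the null mixture is at most $\alpha/2$. Every level-$\alpha$ test based on a random sample then has power at most $3\alpha/2$.

Given a test for $n$ cases, draw $\lceil Cn\rceil$ random subjects. Apply the test to the first $n$ cases, and do not reject if there are fewer. The resulting test has level $\alpha$. The prevalence under $P$ is bounded below, so for large $C$ its power is within $\alpha/2$ of that of the original test. Reducing $c_1$ by a constant factor completes the proof. ∎
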